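# Stochastic Universal Adversarial Perturbations with Dimension-Free Stability and a Curvature Threshold for Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation (UAP) is fitted on $n$ samples and is meant to work on unseen ones. Jin et al. (2026) proposed SUAP, a noisy gradient method projected onto a box in $[-\varepsilon,\varepsilon]^d$, and bounded its transferability gap through algorithm stability. Their bound does not vanish as $n$ grows. We prove an $O(1/n)$ bound for the same discrete algorithm that is uniform in the number of steps and has dimension-free constants. Let $\kappa=\beta l\varepsilon^2$, where $\beta$ is the inverse temperature and $l$ is the smoothness constant. For $\kappa\le1/10$, the bound holds for every smooth Lipschitz loss, and for a fixed box it is optimal up to an absolute constant. For arbitrary $\kappa$, it holds when the positive curvature of the attack objective is at most $e^{-\kappa/2}/(50\beta\varepsilon^2)$. The exponent $\kappa/2$ is optimal, both in this condition and in the resulting bound. Above an explicit curvature threshold, which smooth losses can exceed for every $\kappa\ge2$, SUAP can need $\Omega(d)$ samples to transfer.

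## Introduction

A UAP is a single perturbation that misleads a classifier on most inputs (Moosavi-Dezfooli et al. 2017). Its *transferability gap* is the expected difference between its loss on the generation set and its loss on fresh samples. Jin et al. (2026) bounded this gap by a form of algorithm stability (Bousquet and Elisseeff 2002), and their final main result, Corollary 6, estimates the stability of SUAP. That estimate contains a discretization error that does not decrease with $n$, an additive slack and a failure probability. For long runs it exceeds the bound given by the diameter of the box.

SUAP is a projected Langevin algorithm, so general results on such algorithms are also benchmarks. The stability bounds of Hardt, Recht, and Singer (2016) without strong convexity, and those of Mou et al. (2018), grow with the running time. Time-uniform bounds for non-convex losses (Farghly and Rebeschini 2021; Zhu et al. 2023) involve contraction constants that can be exponential in $d$. Harel et al. (2025) avoid contraction for the continuous dynamics. They obtain a gap of order $\sqrt{\beta\,\mathbb E[\text{initial loss}]/n}$, up to logarithms, and on our box the numerator can be of order $\kappa d$.

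For projected algorithms with general smooth losses, the contraction estimates we know are governed by the Euclidean diameter, which is $2\varepsilon\sqrt d$ here (Lamperski 2021; Bravo, Flores-Mella, and Guzmán 2025). The sharpest, due to Daeijavad and Asoodeh (2026), gives a mixing bound containing the factor $e^{\kappa d/2}$. For convex potentials, Altschuler and Talwar (2023) give a time scale of $\beta\varepsilon^2d$. Dimension-free rates are known under more structure, such as weak interaction in an $\ell_1$ sense (Eberle 2016) or strong convexity away from the boundary of a smooth domain (Ni et al. 2026).

We show that on a box the side length can take the place of the diameter. Our contributions are as follows.

- We prove that projected noisy gradient steps on a box contract in mean square at an explicit dimension-free rate, provided the positive curvature is below an explicit level. The loss may change at every step (Main result 1, Theorem 1).
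- We deduce a time-uniform $O(1/n)$ bound on the stability and the transferability gap of SUAP. It covers every data-independent sampling order and a box estimated from the data. It has no discretization term and no failure probability (Main result 2, Theorem 2 and Corollary 2).
- We prove that the rate $1/n$ and the exponent $\kappa/2$ are optimal. We also prove that no dimension-free bound exists above an explicit curvature threshold (Main result 3, Theorems 3 and 4).

The proofs build on several earlier ideas. The derivative of a reflected flow loses a coordinate when that coordinate meets the boundary (Deuschel and Zambotti 2005). Boundary hits also drive the synchronous couplings of Banerjee and Budhiraja (2020) and Banerjee and Brown (2023) for reflected Brownian motion. Our clipping estimate adapts the shifts of Wang (2014) and Altschuler and Chewi (2024), together with the Gaussian composition argument of Dong, Roth, and Su (2022). Our energy estimate is a discrete form of the principle that observability implies decay (Haraux 1989). The lower bounds use the Curie–Weiss model (Ellis and Newman 1978) and the random-subset construction of Feldman (2016).

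## Transferability Gap and Stability of SUAP

### Notation and terminology

Let $Q=[-\varepsilon,\varepsilon]^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $\Phi$ for the standard normal distribution function, and $\Pi_K$ for projection onto $K$. The model parameter $\theta$ is fixed.

A sample $z=(x,y)$ with $x\in[0,1]^d$ has the constraint
$$\mathcal K_z=\prod_{j=1}^d\big[-\min(\varepsilon,x^j),\ \min(\varepsilon,1-x^j)\big].$$
For a generation set $Z=(z_1,\dots,z_n)$, the expected constraint $\hat K$ is the box whose endpoints are the sample averages of these endpoints.

Let $\eta$ be the signed learning rate, and put
$$h=|\eta|,\qquad \sigma=\sqrt{2h/\beta},\qquad f_z(r)=\operatorname{sign}(\eta)\,\mathcal L(\theta,x+r,y).$$
Both targeted and nontargeted SUAP take the form
$$r_{t+1}=\Pi_{\hat K}\big(r_t+h\nabla f_{z_{i_t}}(r_t)+\sigma W_t\big).\tag{1}$$
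The $W_t$ are independent standard Gaussian vectors. The starting point $r_0\in Q$ and the indices $(i_t)$ are independent of the data and the noise. This includes the cyclic order of Jin et al., random reshuffling and sampling with replacement.

**Assumption 1.** For every $z$, we have $\|\nabla f_z\|\le L$ on $Q$, and $\nabla f_z$ is $l$-Lipschitz on $Q$, where $l>0$.

We set $\kappa=\beta l\varepsilon^2$. We also fix $m\in[0,l]$ such that every $f_z(r)-\frac m2\|r\|^2$ is concave on $Q$.

**Remark 1.** Assumption 1 is the input-space part of Assumptions 2 and 4 of Jin et al., required only for each fixed label. The choice $m=l$ is always valid, so $m$ adds no hypothesis.

For boxes $K=\prod_j[a_j,b_j]$ and $K'=\prod_j[a_j',b_j']$, define
$$\Delta(K,K')^2=\sum_j\max(|a_j-a_j'|,|b_j-b_j'|)^2.$$
Let $\omega$ be such that replacing one sample moves $\hat K$ by at most $\omega/n$ in this distance. One can always take $\omega=\varepsilon\sqrt d$. If a fixed box is used in (1), then $\omega=0$. Jin et al. work in this case, since they identify $\hat K$ with its population version.

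### Transferability gap based on stability

**Definition 1** (after Jin et al.). Let $\ell(r,z)=\mathcal L(\theta,x+\Pi_{\mathcal K_z}r,y)$. For i.i.d. samples and a fresh sample $z$, the white-box transferability gap at step $k$ is
$$\tau_W=\Big|\mathbb E\Big[\frac1n\sum_i\ell(r_k,z_i)-\ell(r_k,z)\Big]\Big|.$$
Given a second set $\bar Z$, let $r_k^{(i)}$ be the output when $z_i$ is replaced by $\bar z_i$. The stability is
$$\mathcal S=\frac Ln\sum_i\mathbb E\big\|\Pi_{\mathcal K_{\bar z_i}}r_k-\Pi_{\mathcal K_{\bar z_i}}r_k^{(i)}\big\|,$$
where the expectation is over the randomness of the algorithm.

**Remark 2.** The definition of $\mathcal S$ requires a coupling of the runs. We give them the same random seed, whereas the analysis of Jin et al. reflects the noise. The gap $\tau_W$ does not depend on this choice.

**Proposition 1** (Proved in Appendix A.1). *If $\bar Z$ is an independent copy of $Z$, then $\tau_W\le\mathbb E\,\mathcal S$. For all $Z,\bar Z$ and all parameter values,*
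$$\mathcal S\le\frac Ln\sum_i\mathbb E\|r_k-r_k^{(i)}\|\le L\min\{2Lhk+\omega/n,\ 2\varepsilon\sqrt d\}.\tag{2}$$

**Remark 3.** The bound in Corollary 6 of Jin et al. is at least
$$2L\min\Big\{2\sqrt{(2k+1)hL\varepsilon\sqrt d},\ 2\varepsilon\sqrt d\Big\}.$$
Since $\min(a,b)\le\sqrt{ab}$, the bound (2) with $\omega=0$ is at most half of this for all parameters. We therefore treat (2) as the baseline and look for decay in $n$.

## SUAP with a Dimension-Free Stability Bound

Call $f$ *admissible* if, on $Q$, its gradient is $l$-Lipschitz and $f-\frac m2\|\cdot\|^2$ is concave. For a box $K=\prod_j[a_j,b_j]\subset Q$, a point $X_0\in Q$ and a deterministic admissible sequence $(f_t)$, consider
$$Y_t=X_t+h\nabla f_t(X_t)+\sigma W_t,\qquad X_{t+1}=\Pi_KY_t.\tag{3}$$
Coordinate $j$ is *clipped* at step $t$ if $Y_t^j\notin[a_j,b_j]$.

**Assumption 2.** The step size satisfies $hl\le1$.

This assumption is in force throughout the section. With the convention $0^0=1$, define
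$$s_N^2=\sigma^2\sum_{t=0}^{N-1}(1-hl)^{2t},\qquad 
\gamma=\max_{N\ge1}\frac{\Phi(-\varepsilon/s_N)}{Nh\,(1+Nhl)}.\tag{4}$$
The rate $\gamma$ is positive and does not depend on $d$, $n$ or $L$.

The argument has four steps: **1)** bound from below the probability that a given coordinate is clipped; **2)** turn clipping into a loss of norm for the linearized recursion; **3)** compare two runs; **4)** apply the comparison to SUAP and evaluate $\gamma$.

### Bound the clipping probability of one coordinate

**Lemma 1** (Proved in Appendix A.2). *For every $X_0\in Q$, every $j$ and every $N\ge1$, coordinate $j$ is clipped during the first $N$ steps with probability at least $2\Phi(-\varepsilon/s_N)$.*

The other $d-1$ coordinates can react to coordinate $j$ and push it away from the boundary. Lemma 1 limits this feedback using smoothness alone.

### Convert clipping into contraction

Clipping erases one coordinate of an infinitesimal difference between two runs. The gradient steps may move that part of the difference to other coordinates before it is erased. The next lemma shows that doing so also costs norm.

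**Lemma 2** (Proved in Appendix A.3). *Let the $H_t$ be symmetric matrices with spectrum in $[-l,m]$, and let the $D_t$ be diagonal matrices with entries in $\{0,1\}$. Suppose that*
$$u_{t+1}=D_t\,\frac{I+hH_t}{1+hm}\,u_t,$$
*and let $\mathcal J=\{j:(D_t)_{jj}=0\text{ for some }t<N\}$. Then $\|u_t\|$ is nonincreasing, and*
$$\sum_{j\in\mathcal J}(u_0^j)^2\le(1+Nhl)\big(\|u_0\|^2-\|u_N\|^2\big).$$

The expectation of the left side involves only one-coordinate clipping probabilities. This is why the dimension does not enter the rate.

### Bound the distance between two runs

**Theorem 1** (Main result 1, proved in Appendix A.4). *Let $X$ and $X'$ follow (3) with the same noise and with data $(X_0,K,f_t)$ and $(X_0',K',f_t')$. Put $\Delta=\Delta(K,K')$ and $G_t=\sup_Q\|\nabla f_t-\nabla f_t'\|$. Then, for every $k$,*
$$\|X_k-X_k'\|_{L^2}\le\Delta+\sqrt e\,\Big[e^{-(\gamma-m)hk}\|X_0-X_0'\|+h\sum_{t<k}e^{-(\gamma-m)h(k-t)}(G_t+l\Delta)\Big].$$

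**Corollary 1** (Proved in Appendix A.4). *If only the starting points differ, the laws of $X_{k+1}$ and $X_{k+1}'$ are within total variation distance $3(\varepsilon\sqrt d/\sigma)\,e^{-(\gamma-m)hk}$.*

### Bound the stability of SUAP

**Theorem 2** (Main result 2, proved in Appendix A.5). *Under Assumptions 1 and 2, for all $Z,\bar Z,n,d$ and $k$,*
$$\mathcal S\le\frac Ln\Big[\omega+\sqrt e\,(2L+l\omega)\,h\sum_{t=1}^ke^{-(\gamma-m)ht}\Big].$$
*In particular, if $m<\gamma$, then at every step*
$$\mathcal S\le\frac Ln\Big[\omega+\frac{\sqrt e\,(2L+l\omega)}{\gamma-m}\Big].\tag{5}$$
*The same bounds hold for $\tau_W$.*

**Proposition 2** (Proved in Appendix A.5). *If $h\le\beta\varepsilon^2/(1+\kappa)$, then*
$$\gamma\ge\frac{e^{-\kappa/2}}{25\beta\varepsilon^2}.$$
*If also $\kappa\le1/10$, then $\gamma-l\ge1/(30\beta\varepsilon^2)$.*

Substituting these estimates into (5) gives the explicit form of the result.

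**Corollary 2.** *Let Assumption 1 hold and let $h\le\beta\varepsilon^2/(1+\kappa)$. The following bounds hold at every step.*

*(a) If $\kappa\le1/10$, then, with no further condition on the loss,*
$$\max\{\mathcal S,\tau_W\}\le\frac{100\,\beta\varepsilon^2L^2+6L\omega}{n}.$$

*(b) For any $\kappa$, if $m\le e^{-\kappa/2}/(50\beta\varepsilon^2)$, then*
$$\max\{\mathcal S,\tau_W\}\le\frac Ln\Big[\omega+83\,\beta\varepsilon^2e^{\kappa/2}(2L+l\omega)\Big].$$

**Remark 4.** The natural unit for the gap is $L\varepsilon\sqrt d$, which bounds the change in loss that a perturbation can cause. If $L\le l\varepsilon\sqrt d$, part (a) gives $\tau_W\le16L\varepsilon\sqrt d/n$, even with the estimated box. The number of samples needed for a given relative gap is then independent of $d$.

**Remark 5.** Corollary 1 also improves the mixing bounds quoted in the Introduction when the domain is a box. For $\kappa\le1/10$, it gives $O\big((\beta\varepsilon^2/h)\log(e+\varepsilon\sqrt d/\sigma)\big)$ steps, in place of a bound exponential in $\kappa d$. For convex potentials ($m=0$), it replaces the factor $d$ by $e^{\kappa/2}$, up to the same logarithm.

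## Optimality of the Rate and of the Curvature Condition

Define
$$\mathcal I(\kappa)=\int_0^1e^{\kappa(1-t^2)/2}\,dt,\qquad m_*=\frac{l}{\mathcal I(\kappa)-1}.$$
The quantity $\beta\varepsilon^2m_*=\kappa/(\mathcal I(\kappa)-1)$ is at most $3$ and tends to $3$ as $\kappa\to0$. As $\kappa\to\infty$, it is asymptotic to $\sqrt{2/\pi}\,\kappa^{3/2}e^{-\kappa/2}$. Hence, with absolute constants,
$$m_*\asymp\frac{(1+\kappa)^{3/2}e^{-\kappa/2}}{\beta\varepsilon^2}.\tag{6}$$

In this section $\varepsilon\le1/2$. An *instance* consists of a distribution on finitely many labels and a loss satisfying Assumption 1, with every image equal to $(1/2,\dots,1/2)$. Thus $\mathcal K_z=\hat K=Q$ and $\omega=0$. SUAP runs in cyclic order from $r_0=0$, with $\eta>0$. Let
$$\tau^\infty=\lim_{T\to\infty}\ \lim_{h\to0}\ \tau_W\big|_{k=\lfloor T/h\rfloor}.$$
Appendix A.6 shows that this limit exists. Any bound on $\tau_W$ or $\mathcal S$ that is uniform over small $h$ and all $k$ must be at least $\tau^\infty$.

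### Lower bound for concave objectives

**Theorem 3** (Main result 3, first part, proved in Appendix A.7). *Fix $\beta,l,\varepsilon$. For every sufficiently large $d$ and every $L\ge2l\varepsilon\sqrt d$, there is an instance with $m=0$ such that, for all sufficiently large $n$,*
$$\tau^\infty\ge\frac{L^2}{5m_*n}.$$

This is at least $\beta\varepsilon^2L^2/(15n)$. For a fixed box, Corollary 2(a) is therefore optimal up to an absolute constant. By (6), Corollary 2(b) is optimal up to a factor $O((1+\kappa)^{3/2})$.

### Loss of transferability above the threshold

**Theorem 4** (Main result 3, second part, proved in Appendix A.8). *Suppose that $m_*<m\le l$. There are $c,C>0$, depending only on $\beta,l,m,\varepsilon$, with the following property. For all $n\ge1$ and $d\ge Cn$, some instance with curvature bound $m$ and $L=l\varepsilon\sqrt d$ satisfies*
$$\tau^\infty\ge c\,L\varepsilon\sqrt d.$$

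**Remark 6.** The function $\mathcal I$ is increasing, and $\mathcal I(2)\ge e(1-\frac13+\frac1{10}-\frac1{42})>2$. So $m_*<l$ whenever $\kappa\ge2$, and the constant $1/10$ in Corollary 2(a) cannot be raised to $2$.

For $\kappa\ge2$, small steps and $L=l\varepsilon\sqrt d$, the results give two regimes.

| Positive curvature | Worst-case relative gap $\tau_W/(L\varepsilon\sqrt d)$ |
|---|---|
| $m<e^{-\kappa/2}/(25\beta\varepsilon^2)$ | $O(1/n)$ at all times, uniformly in $d$ |
| $m>m_*\asymp\kappa^{3/2}e^{-\kappa/2}/(\beta\varepsilon^2)$ | $\Omega(1)$ for long runs, whenever $n\le d/C$ |

## Conclusions

Coordinatewise clipping stabilizes SUAP at a rate set by the side of the box. This gives a time-uniform $O(1/n)$ transferability gap with dimension-free constants, under a curvature condition whose exponential order is necessary.

Two gaps remain. For general smooth losses, the critical value of $\kappa$ is located only between $1/10$ and $2$. For large $\kappa$, the critical curvature is located up to a factor $O(\kappa^{3/2})$. The lower bounds use constructed losses and small step sizes, and make no claim about particular trained networks.

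## Appendix A: Proofs

### A.1 Proof of Proposition 1

Exchanging $z_i$ and $\bar z_i$ gives $\mathbb E\ell(r_k,z_i)=\mathbb E\ell(r_k^{(i)},\bar z_i)$. Also $\mathbb E\ell(r_k,z)=\mathbb E\ell(r_k,\bar z_i)$. Subtracting, averaging over $i$ and using Assumption 1 gives $\tau_W\le\mathbb E\mathcal S$. The first inequality in (2) holds because projections onto convex sets are nonexpansive.

The map $(y,a,b)\mapsto\max(a,\min(y,b))$ is $1$-Lipschitz in the maximum norm. Let $c_j$ be the larger of the two endpoint displacements in coordinate $j$, and let $g_t$ be the difference of the two gradients used at step $t$. Induction gives
$$|r_k^j-r_k^{(i),j}|\le c_j+h\sum_{t<k}|g_t^j|.$$
Since $\|c\|\le\omega/n$ and $\|g_t\|\le2L$, the distance is at most $\omega/n+2Lhk$. It is also at most the diameter of $Q$. ∎

### A.2 Proof of Lemma 1

We use the following consequence of the Neyman–Pearson lemma. For a standard Gaussian vector $V$, a Borel set $E$ and a vector $v$,
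$$\mathbb P(V+v\in E)\ge\Phi\big(\Phi^{-1}(\mathbb P(V\in E))-\|v\|\big).\tag{7}$$

*An auxiliary chain.* Let $g_t=\nabla f_t\circ\Pi_Q$, which is $l$-Lipschitz on $\mathbb R^d$, and let $F_t(x)=x+hg_t(x)$. Let $\Pi'$ clip every coordinate except $j$ to its interval. It commutes with translations along the basis vector $e_j$. Define
$$\tilde X_{t+1}=\Pi'(F_t(\tilde X_t)+\sigma W_t),\qquad \tilde X_0=X_0.$$
If coordinate $j$ of $X$ is not clipped in the first $N$ steps, then $\tilde X_N=X_N$, and so $|\tilde X_N^j|\le\varepsilon$. It suffices to prove
$$\mathbb P(|\tilde X_N^j|\le\varepsilon)\le1-2\Phi(-\varepsilon/s_N).\tag{8}$$

*The shifts.* Put $q=1-hl$ and $c=2\varepsilon/\sum_{s<N}q^{2s}$. Define
$$\phi_t=cq^{N-t}\sum_{s<t}q^{2s},\qquad \mu_t=\frac{cq^{N-1-t}}{\sigma},\qquad M_t=\Big(\sum_{s=t}^{N-1}\mu_s^2\Big)^{1/2}.$$
The sequence $\phi_t$ is nondecreasing, with $\phi_0=0$ and $\phi_N=2\varepsilon$. Moreover, $\phi_{t+1}-q\phi_t=\sigma\mu_t$ and $M_0=2\varepsilon/s_N$.

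For any $x$, define $u$ by
$$F_t(x+\phi_te_j)=F_t(x)+\phi_{t+1}e_j-\sigma u.\tag{9}$$
Then $\sigma\|u\|\le\phi_{t+1}-\phi_t+hl\phi_t=\sigma\mu_t$.

*Backward induction.* For the auxiliary chain started from $x$ at time $t$, let $p_t^-(x)$ and $p_t^+(x)$ be the probabilities of $\tilde X_N^j>-\varepsilon$ and of $\tilde X_N^j>\varepsilon$. We claim that
$$p_t^+(x+\phi_te_j)\ge\Phi\big(\Phi^{-1}(p_t^-(x))-M_t\big)\quad\text{for all }x.\tag{10}$$
For $t=N$ this is an equality, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

Assume (10) at time $t+1$. Fix $x$, take $u$ from (9), and put
$$\psi(w)=\Phi^{-1}\Big(p_{t+1}^-\big(\Pi'(F_t(x)+\sigma w)\big)\Big),\qquad E=\{(w,\zeta)\in\mathbb R^{d+1}:\zeta\le\psi(w)\}.$$
The standard Gaussian measure of $E$ is $p_t^-(x)$. Let $(W,\zeta)$ be standard Gaussian in $\mathbb R^{d+1}$. By (9), the commutation property and the induction hypothesis,
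$$p_t^+(x+\phi_te_j)\ge\mathbb E\,\Phi\big(\psi(W-u)-M_{t+1}\big)=\mathbb P\big((W-u,\ \zeta+M_{t+1})\in E\big).$$
Since $\|u\|^2+M_{t+1}^2\le M_t^2$, inequality (7) gives (10) at time $t$.

Finally, let $a=\Phi^{-1}(p_0^-(X_0))$. The variable $\tilde X_N^j$ has no atoms, so (10) at $t=0$ gives
$$\mathbb P(|\tilde X_N^j|\le\varepsilon)\le\Phi(a)-\Phi(a-2\varepsilon/s_N).$$
The right side is largest at $a=\varepsilon/s_N$. This proves (8). ∎

### A.3 Proof of Lemma 2

Write $(I+hH_t)/(1+hm)=I-B_t$. Since $m\le l$ and $hl\le1$, each eigenvalue $b$ of $B_t$ satisfies
$$0\le b\le1-\frac{1-hl}{1+hm}\le\frac{2hl}{1+hl}.$$
Hence $b^2\le hl(2b-b^2)$, and so, for every $u$,
$$\|B_tu\|^2\le hl\big(\|u\|^2-\|(I-B_t)u\|^2\big).\tag{11}$$
In particular, $\|u_t\|$ is nonincreasing.

Put $w_t=(I-B_t)u_t$ and
$$E_1=\sum_{t<N}\big(\|u_t\|^2-\|w_t\|^2\big),\qquad E_2=\sum_{t<N}\|(I-D_t)w_t\|^2.$$
Then $E_1+E_2=\|u_0\|^2-\|u_N\|^2$.

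For $j\in\mathcal J$, let $t_j$ be the first time at which $(D_t)_{jj}=0$. Then $u_0^j=w_{t_j}^j+\sum_{t\le t_j}(B_tu_t)^j$, so
$$|u_0^j|\le|w_{t_j}^j|+\sum_{t<N}|(B_tu_t)^j|.$$
Take the Euclidean norm over $j\in\mathcal J$. By (11) and two applications of Cauchy–Schwarz,
$$\Big(\sum_{j\in\mathcal J}(u_0^j)^2\Big)^{1/2}\le\sqrt{E_2}+\sum_{t<N}\|B_tu_t\|\le\sqrt{E_2}+\sqrt{NhlE_1}\le\sqrt{(1+Nhl)(E_1+E_2)}.\qquad∎$$

### A.4 Proofs of Theorem 1 and Corollary 1

*Smoothing.* Replace each function $f$ by $\int f((1-\delta)r+\delta w)\varphi(w)\,dw$, where $\varphi$ is a smooth density compactly supported in the interior of $Q$. This preserves admissibility and does not increase $G_t$. As $\delta\to0$, the gradients converge uniformly on $Q$, so the iterates converge pathwise and in $L^2$. We may therefore assume that all functions are $C^2$, with Hessian spectrum in $[-l,m]$.

*Decay of the linearized recursion.* For a chain (3), let $H_t=\nabla^2f_t(X_t)$. Let $D_t$ be diagonal, with $(D_t)_{jj}=0$ if coordinate $j$ is clipped at step $t$ and $(D_t)_{jj}=1$ otherwise. Set
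$$J_{t,s}=D_{t-1}(I+hH_{t-1})\cdots D_s(I+hH_s),\qquad J_{s,s}=I.$$
Let $\mathcal F_s$ be generated by $W_0,\dots,W_{s-1}$. We claim that every bounded $\mathcal F_s$-measurable vector $u$ satisfies
$$\|J_{s+k,s}u\|_{L^2}\le\sqrt e\;e^{mhk-\gamma h(k+1)}\|u\|_{L^2}.\tag{12}$$

Choose $N$ attaining the maximum in (4), and put
$$\rho=2Nh\gamma=\frac{2\Phi(-\varepsilon/s_N)}{1+Nhl}<1,\qquad u_t=(1+hm)^{-(t-s)}J_{t,s}u.$$
The vector $u_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the future of the chain is again of the form (3). Lemma 2, applied pathwise, and then Lemma 1 give
$$\|u_t\|^2-\mathbb E[\|u_{t+N}\|^2\mid\mathcal F_t]\ \ge\ \sum_j\frac{(u_t^j)^2\ \mathbb P(j\text{ is clipped in }[t,t+N)\mid\mathcal F_t)}{1+Nhl}\ \ge\ \rho\|u_t\|^2.$$
Since $\|u_t\|$ is nonincreasing and $\lfloor k/N\rfloor\ge(k+1)/N-1$,
$$\mathbb E\|u_{s+k}\|^2\le e^{-\rho\lfloor k/N\rfloor}\,\mathbb E\|u\|^2\le e^{1-2\gamma h(k+1)}\,\mathbb E\|u\|^2.$$
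Together with $(1+hm)^k\le e^{mhk}$, this proves (12).

*Interpolation.* For $\lambda\in[0,1]$, interpolate linearly between the two starting points, the two sequences of functions and the endpoints of the two boxes. Let $X^\lambda$ be the resulting chain, driven by the common noise. It is of the form (3), and $\lambda\mapsto X_k^\lambda$ is Lipschitz for each realization of the noise.

Fix $\lambda$. Almost surely, no coordinate of any $Y_t^\lambda$ equals an endpoint of its interval. On this event the derivatives $v_t=\partial_\lambda X_t^\lambda$ exist and satisfy
$$v_{t+1}=D_t\big[(I+hH_t)v_t+hg_t\big]+(I-D_t)c_t,\qquad v_0=X_0'-X_0.$$
Here $g_t=(\nabla f_t'-\nabla f_t)(X_t^\lambda)$. The entry $c_t^j$ equals $a_j'-a_j$ if coordinate $j$ is clipped from below, and $b_j'-b_j$ otherwise.

Define $y_0=0$ and $y_{t+1}=D_ty_t+(I-D_t)c_t$. Each $y_t^j$ belongs to $\{0,\,a_j'-a_j,\,b_j'-b_j\}$, so $\|y_t\|\le\Delta$. Subtracting the two recursions gives
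$$v_k=y_k+J_{k,0}v_0+h\sum_{t<k}J_{k,t+1}D_t(g_t+H_ty_t).$$
The vector $D_t(g_t+H_ty_t)$ is $\mathcal F_{t+1}$-measurable and has norm at most $G_t+l\Delta$. By (12), $\|v_k\|_{L^2}$ is at most the right side of Theorem 1, for every $\lambda$. Since $X_k'-X_k=\int_0^1\partial_\lambda X_k^\lambda\,d\lambda$, Fubini's theorem and Minkowski's inequality prove the theorem.

*The corollary.* Given $(X_k,X_k')$, the next proposals are Gaussian with covariance $\sigma^2I$, and their means are at most $2\|X_k-X_k'\|$ apart. Their total variation distance is at most $2\|X_k-X_k'\|/(\sigma\sqrt{2\pi})$. Projection and averaging cannot increase it. Now apply Theorem 1, using $\|X_0-X_0'\|\le2\varepsilon\sqrt d$ and $4\sqrt{e/(2\pi)}<3$. ∎

### A.5 Proofs of Theorem 2 and Proposition 2

Condition on $r_0$ and on the indices. Theorem 1 applies to $r$ and $r^{(i)}$ with equal starting points, with $\Delta\le\omega/n$, and with $G_t\le2L\,\mathbf 1\{i_t=i\}$. For each $t$, the average of $G_t$ over $i$ is at most $2L/n$. Proposition 1 now gives the first bound of Theorem 2. The bound (5) follows from $h\sum_{t\ge1}e^{-aht}\le1/a$ for $a>0$.

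For Proposition 2, let $\Lambda=\log(1+\kappa)$. The hypothesis gives $hl\le\kappa/(1+\kappa)\le\Lambda$. Hence $N=\lfloor\Lambda/(hl)\rfloor\ge1$ satisfies $\Lambda/2\le Nhl\le\Lambda$, and
$$s_N^2=\frac{1-(1-hl)^{2N}}{\beta l(1-hl/2)}\ge\frac{1-e^{-\Lambda}}{\beta l}=\frac{\varepsilon^2}{1+\kappa}.$$
Using this $N$ in (4) gives
$$\beta\varepsilon^2\gamma\ge\frac{\kappa\,\Phi(-\sqrt{1+\kappa})}{\Lambda(1+\Lambda)}.\tag{13}$$
For $x\ge1$, the Mills ratio bound gives $\Phi(-x)\ge e^{-x^2/2}/(2x\sqrt{2\pi})$. Moreover,
$$\frac{\kappa}{\sqrt{1+\kappa}}=2\sinh\frac\Lambda2\ge\Lambda\Big(1+\frac{\Lambda^2}{24}\Big)\ge\frac{\Lambda(1+\Lambda)}3,$$
where the last step is $(\Lambda-4)^2\ge0$. So the right side of (13) is at least $e^{-\kappa/2}/(6\sqrt{2\pi e})\ge e^{-\kappa/2}/25$.

If $\kappa\le1/10$, then $\Lambda\le\kappa$ shows that the right side of (13) is at least $\Phi(-1.05)/1.1>0.1468/1.1>2/15$. Thus $\beta\varepsilon^2(\gamma-l)\ge2/15-1/10=1/30$. ∎

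### A.6 The small-step limit

For an instance, write $f_y$ for $f_z$. Put $F_Z=\frac1n\sum_if_{y_i}$ and $F=\mathbb Ef_y$. Let $\pi_Z$ be the probability measure on $Q$ with density proportional to $e^{\beta F_Z}$. We show that
$$\tau^\infty=\Big|\mathbb E_Z\int(F_Z-F)\,d\pi_Z\Big|.\tag{14}$$
We use two published facts.

- The Skorokhod reflection map on a bounded interval is Lipschitz on càdlàg paths, in the supremum norm over any $[0,T]$ (Kruk et al. 2007). Applied coordinatewise, it gives a Lipschitz map $\Gamma$ for $Q$. On step paths, $\Gamma$ acts by successive projections.
- On a compact convex set containing a ball around the origin, consider the normally reflected diffusion with Lipschitz drift $\nabla F_Z$ and noise coefficient $\sqrt{2/\beta}$. Its law converges in $W_1$ to the measure with density proportional to $e^{\beta F_Z}$ (Lamperski 2021, Section 4).

Let $R$ be this diffusion on $Q$, started at $0$ and driven by a Brownian motion $\mathsf B$. Realize $W_t=(\mathsf B_{(t+1)h}-\mathsf B_{th})/\sqrt h$. Then
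$$R=\Gamma\Big(\int_0^\cdot\nabla F_Z(R_s)\,ds+\sqrt{2/\beta}\,\mathsf B\Big),\qquad 
r_{\lfloor\cdot/h\rfloor}=\Gamma\Big(h\sum_{t<\lfloor\cdot/h\rfloor}\nabla f_{y_{i_t}}(r_t)+\sqrt{2/\beta}\,\mathsf B_{h\lfloor\cdot/h\rfloor}\Big).$$
The path $R$ is continuous. Grouping the indices into cycles of length $n$ therefore shows that, uniformly for $s\le T$,
$$h\sum_{t<\lfloor s/h\rfloor}\nabla f_{y_{i_t}}(R_{th})\longrightarrow\int_0^s\nabla F_Z(R_u)\,du.$$
Hence $E(s)=\sup_{u\le s}\|r_{\lfloor u/h\rfloor}-R_u\|$ satisfies $E(s)\le o(1)+C'\int_0^sE(u)\,du$ almost surely, with $C'$ independent of $h$. Grönwall's inequality gives $r_{\lfloor T/h\rfloor}\to R_T$. Now let $T\to\infty$ and sum over the finitely many values of $Z$. This proves (14). ∎

We also record the meaning of $m_*$. Let $\nu$ have density proportional to $e^{-\beta lt^2/2}$ on $[-\varepsilon,\varepsilon]$, and let $v$ be its variance. Integration by parts gives $\beta lv=1-1/\mathcal I(\kappa)$, that is,
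$$\frac1{\beta v}=l+m_*.\tag{15}$$
The losses below can be made nonnegative by adding a constant, which changes neither the algorithm nor the gap.

### A.7 Proof of Theorem 3

Let $\xi(r)=d^{-1/2}\sum_jr^j$ and $g=L/2$. Let $y$ be a uniform sign, and define
$$f_y(r)=-\frac l2\big(\|r\|^2-\xi(r)^2\big)+g\,y\,\xi(r).$$
This function is concave and $l$-smooth. On $Q$, its gradient has norm at most $l\varepsilon\sqrt d+g\le L$.

Let $\pi_0$ be the probability measure proportional to $e^{\beta l\xi^2/2}\,\nu^{\otimes d}$, and let $V_d=\mathbb E_{\pi_0}\xi^2$. Let $\psi(t)$ be the mean of $\xi$ under the tilt of $\pi_0$ by $e^{t\xi}$. This function is smooth and odd, so $\psi(t)=V_dt+O(|t|^3)$ for fixed $d$.

With $\bar y=\frac1n\sum_iy_i$, formula (14) reads $\tau^\infty=g\,\mathbb E[\bar y\,\psi(\beta g\bar y)]$. Since $\mathbb E\bar y^2=1/n$ and $\mathbb E\bar y^4\le3/n^2$,
$$\lim_{n\to\infty}n\tau^\infty=\beta g^2V_d.$$

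For any $M>0$, conditioning on $|\xi|\le M$ cannot increase the second moment of $\xi$. Under $\nu^{\otimes d}$, the variable $\xi$ converges in law to $N(0,v)$. By (15), $1/v-\beta l=\beta m_*$. Therefore
$$\liminf_{d\to\infty}V_d\ge\frac{\int_{-M}^Mt^2e^{-\beta m_*t^2/2}\,dt}{\int_{-M}^Me^{-\beta m_*t^2/2}\,dt}.$$
Letting $M\to\infty$ gives $\liminf_dV_d\ge1/(\beta m_*)$. For all large $d$, we then have $\beta g^2V_d>L^2/(5m_*)$. ∎

### A.8 Proof of Theorem 4

By (15), the hypothesis says that $\beta(l+m)v>1$. For $\delta\in(0,m)$, put $l'=l-\delta$, $m'=m-\delta$ and $J=\beta(l'+m')$. Define $\nu'$ and $v'$ as in A.6, with $l'$ in place of $l$. By continuity, we can fix $\delta$ so that $Jv'>1$. All constants below are independent of $n$ and $d$.

*Step 1: a block with two phases.* For $s\in[-\varepsilon,\varepsilon]^D$ with coordinate mean $\bar s$, let
$$U(s)=-\frac{l'}2\|s\|^2+\frac{l'+m'}2\,D\bar s^{\,2}.$$
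Its Hessian has spectrum in $\{-l',m'\}$. The probability measure with density proportional to $e^{\beta U}$ is
$$\mu_D=\mathcal Z_D^{-1}e^{JD\bar s^2/2}\,\nu'^{\otimes D}.$$

The tilt $\nu'_t$ of $\nu'$ by $e^{tx}$ has mean $a_t=v't+O(t^2)$, and $\mathrm{KL}(\nu_t'\|\nu')=v't^2/2+O(t^3)$. Since $Jv'>1$, some small $t>0$ gives
$$\alpha:=Ja_t^2/2-\mathrm{KL}(\nu_t'\|\nu')>0.$$
Jensen's inequality under $\nu_t'^{\otimes D}$ gives $\log\mathcal Z_D\ge D\alpha$. With $a=\sqrt{\alpha/J}$, it follows that
$$\mu_D(|\bar s|\le a)\le e^{-D\alpha/2}\le\tfrac12$$
for all large $D$. In particular $a<\varepsilon$, and by symmetry $\mu_D(\bar s>a)\ge1/4$.

Cover $(a,\varepsilon]$ by at most $2\varepsilon/a$ consecutive intervals of length $a/2$, starting at $a$. One of them has a centre $b\ge a$, possibly depending on $D$, such that
$$\mu_D(|\bar s-b|\le a/4)=\mu_D(|\bar s+b|\le a/4)\ge p:=\frac a{8\varepsilon}.\tag{16}$$

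*Step 2: many separated states.* Let $B=16n$ and $D=\lfloor d/B\rfloor$, so that $BD\ge d/2$. Split $BD$ of the coordinates into $B$ blocks of size $D$, and let $f_0$ be the sum of $U$ over the blocks. Let $P$ be the orthogonal projection that replaces each coordinate of a block by the block mean and sets the unused coordinates to zero.

Let $\mathcal W\subset\{\pm1\}^B$ be a maximal set with pairwise Hamming distances at least $B/4$. Maximality and Hoeffding's inequality give
$$|\mathcal W|\ge e^{B/8}=e^{2n}\ge3\cdot2^n.$$
For $w\in\mathcal W$, let $c_w$ equal $bw_i$ on block $i$ and zero on the unused coordinates. Put $R=a\sqrt{BD}/4$. The points $c_w$ are at distance at least $4R$ from each other and from the origin.

*Step 3: the loss.* Define
$$\chi(t)=\begin{cases}1,&0\le t\le1,\\ 1-2(t-1)^2,&1\le t\le3/2,\\ 2(2-t)^2,&3/2\le t\le2,\\ 0,&t\ge2.\end{cases}$$
The function $x\mapsto\chi(\|x\|)$ has a $4$-Lipschitz gradient. Put
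$$A=\frac{\delta R^2}4=\frac{\delta a^2BD}{64},\qquad \psi_w(r)=A\,\chi\big(\|Pr-c_w\|/R\big).$$
The sets on which the $\psi_w$ are positive are disjoint. So the sum of any subfamily takes values in $[0,A]$ and has a $\delta$-Lipschitz gradient.

Let the label $y$ be a uniformly random subset of $\mathcal W$, and set
$$f_y=f_0+\sum_{w\in y}\psi_w.$$
The Hessian of $f_y$ has spectrum in $[-l,m]$ almost everywhere, so $f_y$ is admissible. Also $\nabla f_y(0)=0$, so Assumption 1 holds with $L=l\varepsilon\sqrt d$.

*Step 4: the gap.* Write $F_Z=f_0+\Psi$, where $\Psi\ge0$. Since $F=f_0+\frac12\sum_w\psi_w$,
$$F_Z-F\ge\Psi-A/2.\tag{17}$$
With probability at least $1-(1-2^{-n})^{|\mathcal W|}\ge1-e^{-3}>0.95$, some $w$ belongs to all $n$ labels. On this event, $\Psi=A$ on the set $\{\|Pr-c_w\|\le R\}$.

Let $\pi_0$ have density proportional to $e^{\beta f_0}$ on $Q$. Under $\pi_0$ the blocks are independent with law $\mu_D$, so by (16) this set has measure at least $p^B$. Since $\mathrm{KL}(\pi_Z\|\pi_0)\ge0$,
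$$\beta\int\Psi\,d\pi_Z\ge\log\int e^{\beta\Psi}\,d\pi_0\ge\beta A-B\log(1/p)\ge0.9\,\beta A,$$
provided that $D\ge640\log(1/p)/(\beta\delta a^2)$. This condition and the one in Step 1 both hold when $d\ge Cn$ for a suitable $C$.

Combining (14) and (17) gives
$$\tau^\infty\ge(0.95\cdot0.9-0.5)A\ge\frac A4\ge\frac{\delta a^2d}{512}=\frac{\delta a^2}{512\,l\varepsilon^2}\,L\varepsilon\sqrt d.\qquad∎$$
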